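# The Worst Case of the Dresher Procedure for Proper Solutions in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many extreme strategies the Dresher procedure can generate while computing the proper solutions of a dual pair of linear programming problems. When the primal problem has at most $N$ variables and constraints in total, the worst case is $\exp\{[(1+o(1))N/(2e\ln N)]^N\}$. We obtain the corresponding formula for matrix games. Both formulas are attained on integer data of polynomial length, even if payoff-equivalent strategies are merged after every round. The bounds concern this procedure, not the complexity of the underlying problem.

**Key Words.** Linear programming, matrix games, proper equilibria, Dresher procedure, lower bounds.

## 1. Introduction

A linear programming problem with several optimal solutions calls for a rule to choose among them. Fiestras-Janeiro, García-Jurado, and Puerto (Ref. 1) proposed choosing the proper solutions, which come from the proper equilibria (Ref. 2) of the symmetric game associated with the problem. They compute these solutions by a form of the classical procedure of Dresher (Refs. 3–4). Each round of the procedure lists the extreme optimal strategies of a matrix game and makes them the rows of the next game.

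Miltersen and Sørensen (Ref. 5) pointed out that such a list can be exponentially long, and gave a different, polynomial-time algorithm for finding a proper equilibrium of a matrix game. To our knowledge, it has not been determined how the growth in the Dresher procedure compounds over the rounds. The nearest analogue is Fourier–Motzkin elimination, where each step at most squares the number of inequalities; see Ref. 6 for a recent account. That analogy suggests a bound of the form $\exp(C^N)$ for problems of size $N$. We show that no such bound holds. The longest possible list has length

$$\exp\Big\{\Big[(1+o(1))\frac{N}{2e\ln N}\Big]^N\Big\}$$

for problems with at most $N$ variables and constraints in total. For matrix games with at most $N$ pure strategies per player, the same formula holds without the factor 2.

In Section 2, we describe the procedure and show that every round forces a linear dependence among the payoffs. In Section 3, we combine this fact with the description of extreme strategies due to Shapley and Snow (Ref. 7) to obtain upper bounds, and we match them with a simple example. That example relies on repeated rows. In Section 4, we prove our main result: the same growth occurs with pairwise different, undominated rows, on integer data of polynomial length. Appendix A contains the arithmetic estimates needed for this. Appendix B exhibits a problem with six variables and ten constraints on which the procedure lists $2^{2187}$ strategies.

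## 2. Matrix Games, Linear Programs, and the Dresher Procedure

We identify a matrix game with the real $p\times q$ payoff matrix $G$ of player 1, who chooses a row and maximizes. We write $\Delta_p$ for the simplex of $\mathbb R^p$, $O(G)$ for the set of optimal strategies of player 1, $e_i$ for the unit vectors, and $\mathbf 1$ for a vector of ones. We put $g_j(x)=\sum_i x_iG_{ij}$. The symbol $\log$ denotes the logarithm to base 2.

The *Dresher procedure* starts from $G^0=G$, with row set $S^0$ and column set $J^0=\{1,\dots,q\}$. Round $k=0,1,\dots$ consists of the following steps.

**Step 1.** Find the value $v_k$ of $G^k$ and the set $S^{k+1}$ of extreme points of $O(G^k)$.

**Step 2.** Let $J^{k+1}$ be the set of columns in $J^k$ against which some element of $O(G^k)$ earns more than $v_k$. If $J^{k+1}=\emptyset$, stop.

**Step 3.** Form the matrix $G^{k+1}$ with entries $(\xi^tG^k)_j$, for $\xi\in S^{k+1}$ and $j\in J^{k+1}$.

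We define $w(G)=\max_{k\ge1}|S^k|$. Multiplying $G$ by a positive number does not change the sets $S^k$ and $J^k$.

Given an $m\times n$ matrix $A$, consider the dual pair

$$\text{(P)}\quad \max\{x^tc \mid x^tA\le b^t,\ x\ge0\},\qquad \text{(D)}\quad \min\{y^tb\mid Ay\ge c,\ y\ge0\}.$$

Its *size* is $m+n$, and it is *finite* if both problems have optimal solutions. Its associated symmetric game is

$$B=\begin{bmatrix}0&-A&c\\A^t&0&-b\\-c^t&b^t&0\end{bmatrix}.$$

This game has value zero. Its optimal strategies $(x,y,\tau)$ with $\tau>0$ correspond to the pairs $(x/\tau,y/\tau)$ of optimal solutions (Ref. 1, Theorem 2.1). Such a pair is *proper* if the strategy belongs to a proper equilibrium. The algorithm of Ref. 1, Appendix A, finds the proper solutions by applying the above steps to $B$.

Every mixture of the elements of $S^k$ induces a mixed strategy of $G$. Formally, let $\pi_0$ be the identity, and let $\pi_{k+1}$ be the linear map that sends the unit vector indexed by $\xi\in S^{k+1}$ to $\pi_k(\xi)$. Then $(\xi^tG^k)_j=g_j(\pi_k\xi)$. Let $Q_k\subset\Delta_p$ be the image under $\pi_k$ of all the mixtures of $S^k$, and put $C^k=J^k\setminus J^{k+1}$.

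**Lemma 2.1.** In every round $k$:

(i) $v_k=\max_{x\in Q_k}\min_{j\in J^k}g_j(x)$ and $Q_{k+1}=\{x\in Q_k\mid g_j(x)\ge v_k \text{ for all } j\in J^k\}$;

(ii) $C^k\neq\emptyset$, and $g_j=v_k$ on $Q_{k+1}$ for all $j\in C^k$;

(iii) if $J^{k+1}\ne\emptyset$, then $v_{k+1}>v_k$.

**Proof.** Part (i) holds because $O(G^k)$ is the convex hull of $S^{k+1}$. By averaging, some optimal strategy earns more than $v_k$ against all the columns of $J^{k+1}$ simultaneously. This gives $J^{k+1}\ne J^k$ and (iii). The rest of (ii) follows from the definition of $C^k$. □

The next lemma transfers examples from games to linear programming.

**Lemma 2.2.** Let $G$ be a nonnegative $p\times q$ matrix with no zero column, and let $L$ be its largest entry. Let P be the problem

$$\max\ \sum_i x_i,\quad\text{s.t.}\quad \sum_i x_i\le1,\quad \sum_i(L-G_{ij})x_i\le L\ \ (j=1,\dots,q),\quad x\ge0.$$

Then (P, D) is a finite pair of size $p+q+1$ with bounded optimal solution sets, and $B^{k+1}=G^k/3$ whenever $G^k$ is defined.

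**Proof.** The optimal set of P is $\Delta_p$, and the slacks at $X\in\Delta_p$ are $0,g_1(X),\dots,g_q(X)$. At the barycenter, all but the first are positive. By complementary slackness, the only optimal solution of D is therefore $Y=(1,0,\dots,0)$, and all its slacks are zero.

An optimal strategy $(x,y,0)$ of $B$ would satisfy $\sum_i x_i\le0$ and $y^tb\le x^tc$. Hence $x=0$ and $y=0$, which is impossible. Thus,

$$O(B)=\{(X,Y,1)/3\mid X\in\Delta_p\}.$$

Such a strategy earns $g_j(X)/3$ against $q$ of the columns and zero against the others. So $B^1=G/3$, and the assertion follows. □

The last result of this section shows that a long run restricts the rank of the relevant part of the game.

**Lemma 2.3.** Suppose that $S^K$ is defined, with $K\ge1$. Let $R$ be the set of rows of $G$ used by some element of $Q_K$. Then the submatrix $M$ of $[\mathbf 1\ \ G]$ formed by the rows in $R$ has rank at most $q+1-K$.

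**Proof.** By averaging, choose $x^*\in Q_K$ with $x_i^*>0$ for all $i\in R$ and $g_j(x^*)>v_{K-1}$ for all $j\in J^K$. By Lemma 2.1, for every $k<K$,

$$g_j(x^*)=v_k\quad(j\in C^k),\qquad g_j(x^*)>v_k\quad(j\in J^{k+1}).\tag{1}$$

Order the columns of $M$ as $\mathbf 1,C^0,\dots,C^{K-1},J^K$. It suffices to show that each block $C^k$ contains a column that is a linear combination of earlier columns.

Suppose that $C^k$ does not. Then there is a vector $u$, supported on $R$, with

$$\sum_iu_i=0,\qquad g_j(u)=0\quad(j\in C^0\cup\dots\cup C^{k-1}),\qquad g_j(u)=1\quad(j\in C^k).$$

By (1) and Lemma 2.1(i), the point $x^*+\epsilon u$ belongs to $Q_k$ for small $\epsilon>0$. It earns more than $v_k$ against every column of $J^k$, which is a contradiction. □

## 3. Number of Extreme Strategies

**Theorem 3.1.** Let $G$ be a $p\times q$ game for which $S^K$ is defined, with $K\ge1$. Put

$$d=\min\{\operatorname{rank}[\mathbf 1\ \ G],\ q+1-K\}.$$

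Then

$$\ln|S^K|\le d^K\ln(e^4pq^2/d^3).$$

**Proof.** Note that $1\le d\le\min\{p,q\}$. Take $R$ and $M$ as in Lemma 2.3, so that $\operatorname{rank}M\le d$. Let $T^k$ consist of the elements of $S^k$ whose induced strategy in $G$ is supported on $R$, and put $t_k=|T^k|$. Then $t_0\le p$ and $T^K=S^K$.

Let $\xi\in T^{k+1}$ have support $I$, with $|I|=s$. Necessarily $I\subset T^k$. Since $\xi$ is extreme, it is determined on $I$ by a nonsingular system consisting of $\sum_i\xi_i=1$ and $s-1$ equations of the form $(\xi^tG^k)_j=v_k$. The rows of $[\mathbf 1\ \ G^k]$ indexed by $T^k$ are linear combinations of rows of $M$, with some columns deleted. Hence $s\le d$, and

$$t_{k+1}\le\sum_{s=1}^d\binom{t_k}{s}\binom{q}{s-1}.$$

If $d=1$, this gives $t_K\le p$, which suffices. Let $d\ge2$, and put

$$z_k=\ln\max\{1,t_k/d\},\qquad \alpha=\ln(e^2q/d).$$

The inequality $\sum_{s\le d}\binom ts\le(et/d)^d$, valid for $t\ge d$, gives

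$$z_{k+1}\le\ln t_{k+1}\le d(z_k+\alpha).$$

Therefore $z_{k+1}+2\alpha\le d(z_k+2\alpha)$, and so $\ln t_K\le d^K(z_0+2\alpha)$. Finally, $z_0\le\ln(p/d)$. □

The following example shows that the growth factor $d$ per round can occur.

**Example 3.1.** Let $d\ge2$, $K\ge1$, and $\mu_1,\dots,\mu_d\ge1$ be integers. Let $G$ have $d+K-1$ columns and, for $i=1,\dots,d$, a class of $\mu_i$ rows equal to

$$(dKe_i^t,\ 1,2,\dots,K-1),\qquad e_i\in\mathbb R^d.$$

We claim that

$$|S^K|=(\mu_1\cdots\mu_d)^{d^{K-1}}.\tag{2}$$

Suppose inductively that the rows of $G^k$, with $k<K$, form $d$ classes, those of class $i$ being equal to

$$(k\mathbf 1^t+d(K-k)e_i^t,\ k+1,\dots,K-1).$$

Let $P_k$ be the product of the sizes of the classes. The value of $G^k$ is $k+1$. A strategy is optimal exactly when it gives every class a total weight of at least $1/[d(K-k)]$. The admissible vectors of class weights form a simplex with $d$ vertices if $k<K-1$, and a single point if $k=K-1$.

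An extreme optimal strategy is obtained by choosing one of these vertices and one row from each class. If $k<K-1$, only the constant column with entries $k+1$ is deleted. Thus $G^{k+1}$ has the stated form, with $P_k$ rows in each class, and $P_{k+1}=P_k^d$. In the last round, $|S^K|=P_{K-1}$. This proves (2).

To state the worst case, define

$$E_\theta(N)=\max_{d\in\{1,2,\dots\}}d^{\,N-\theta d},\qquad\theta=1,2.$$

As $N\to\infty$,

$$\ln E_\theta(N)=N[\ln N-\ln\ln N-\ln\theta-1+o(1)].\tag{3}$$

Indeed, $d=\lfloor N/(\theta\ln N)\rfloor$ gives this value, and every $d\le N/\ln^2N$ gives less. For the remaining $d$, put $\epsilon=2\ln\ln N/\ln N$. Then

$$(N-\theta d)\ln d\le N\ln d-\theta(1-\epsilon)d\ln N.$$

The right-hand side is largest at $d=N/[\theta(1-\epsilon)\ln N]$, where it has the form (3).

Let $W(N)$ be the maximum of $w(G)$ over the games with at most $N$ rows and at most $N$ columns. Let $W_{\rm LP}(N)$ be the maximum of $w(B)$ over the finite dual pairs of size at most $N$.

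**Theorem 3.2.** As $N\to\infty$:

(i) $\ln W(N)=\Theta(E_1(N+1)\ln\ln N)$;

(ii) $(\ln 2)N^{-2}E_2(N)\le\ln W_{\rm LP}(N)\le O(N^3)E_2(N)$.

In particular,

$$\ln W(N)=\Big[(1+o(1))\frac{N}{e\ln N}\Big]^N,\qquad \ln W_{\rm LP}(N)=\Big[(1+o(1))\frac{N}{2e\ln N}\Big]^N.$$

**Proof.**

(i) In Theorem 3.1, we have $K\le N+1-d$. Hence,

$$\ln W(N)\le\max_{d\le N}\ d^{N+1-d}\ln(e^4N^3/d^3).$$

For $d>N/\ln^2N$, the logarithmic factor is $O(\ln\ln N)$. For smaller $d$, the whole term is $o(E_1(N+1))$, by (3).

Conversely, let $d$ attain $E_1(N+1)$. For large $N$, the function $(N+1-x)\ln x$ decreases on $x\ge2N/\ln N$, so $2\le d\le1+2N/\ln N$. Use Example 3.1 with $K=N+1-d$ and all $\mu_i=\lfloor N/d\rfloor$. By (2),

$$\ln W(N)\ge E_1(N+1)\ln\lfloor N/d\rfloor.$$

(ii) Let $\rho$ be the number of pure strategies used by elements of $O(B)$. If $\xi,\eta\in O(B)$, then $\xi^tB\ge0$ and, by symmetry of the game, $\xi^tB\eta=0$. Thus none of these $\rho$ strategies belongs to $J^1$, and $|J^1|\le N+1-\rho$. Moreover, $|S^1|\le4^{N+1}$, since an extreme point is determined by its active constraints.

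If $B^1$ is defined, then $[\mathbf 1\ \ B^1]$ has rank at most $\rho$. Apply Theorem 3.1 to the game $B^1$. Its parameters satisfy $d\le\rho$ and

$$K\le|J^1|+1-d\le N+2-2d.$$

The logarithmic factor is $O(N)$ and $d\le N$, which gives the upper bound.

For the lower bound, let $d$ attain $E_2(N)$. Use Example 3.1 with $K=N-2d-1$, $\mu_1=2$, and the other $\mu_i$ equal to 1. For large $N$, we have $d\ge2$ and $K\ge1$, because $E_2(N)>N$. Lemma 2.2 gives a pair of size $N$ with $\ln w(B)\ge d^{N-2d-2}\ln2$.

The final formulas follow from (3). □

## 4. Number of Different Strategies

Example 3.1 invites two simple repairs of the procedure: merge equal rows, and delete constant columns. One might also delete *dominated* rows, that is, rows $z$ for which some convex combination $z'$ of the rows satisfies $z'\ge z$ and $z'\ne z$.

Merging is easy to describe. An extreme optimal strategy uses at most one row from each class of equal rows. A strategy with this property is extreme and optimal exactly when its image in the merged game is. Hence, a procedure that merges after every round produces precisely the different rows of each $G^k$.

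To bound their number from below, we must prevent coincidences among a very large number of rational numbers, using only polynomially many bits of data. The following lemma, proved in Appendix A, does this. For a set $U$ of numbers, $U^{(s)}$ denotes the set of all sums of $s$ elements of $U$, with repetitions allowed.

**Lemma 4.1.** Let $N$ be sufficiently large, and let $2\le r\le N$ be an integer. Put $h=\lceil\sqrt N\rceil$, $\kappa=\lceil4\log N\rceil$, $\omega_0=1/2$, and

$$\Sigma_0=\Big\{r/2+\sum_{i\in I}2^{-i-1}\ \Big|\ I\subset\{1,\dots,h\}\Big\}.$$

There are integers $a_0,\dots,a_{N-1}$ in $[r+1,\,2^{9N^{13}}]$ and finite sets $\Sigma_1,\dots,\Sigma_N\subset(0,r)$ such that, with

$$U_{k+1}=\{1/(a_k-\sigma)\mid\sigma\in\Sigma_k\},\qquad\omega_{k+1}=1/(a_k-r\omega_k),$$

the following statements hold:

(i) $\omega_k\in U_k\subset(0,1)$, $|U_k|\ge2$, and $\Sigma_k\subset U_k^{(r)}$, for $1\le k\le N$;

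(ii) $\log|\Sigma_k|\ge r^{k-\kappa}$, for $\kappa\le k\le N$.

We can now prove the main theorem.

**Theorem 4.1.** For every sufficiently large $N$, the following objects exist, with nonnegative integer data of $N^{O(1)}$ bits.

(i) A game $G$ with at most $N$ rows and at most $N$ columns, and an index $K$, such that $G^K$ has

$$\exp\{[(1+o(1))N/(e\ln N)]^N\}$$

different rows. None of $G^0,\dots,G^K$ has a dominated row or a constant column.

(ii) A finite dual pair of size $N$ with bounded optimal solution sets, and an index $K$, such that $B^{K+1}$ has

$$\exp\{[(1+o(1))N/(2e\ln N)]^N\}$$

different rows. None of $B^1,\dots,B^{K+1}$ has a dominated row.

**Proof.** By Theorem 3.2, it suffices to bound the number of different rows from below. Let $2h\le d\le N$ and $\kappa<K\le N$ be integers, to be chosen at the end. Apply Lemma 4.1 with $r=d-1$. Starting from $\lambda_0=1$ and $\gamma_0=0$, define

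$$\delta_k=\frac{\lambda_k}{a_k+\omega_k},\qquad\gamma_{k+1}=\gamma_k+\delta_k,\qquad\lambda_{k+1}=\frac{\delta_k}{\omega_k}.\tag{4}$$

Thus $0=\gamma_0<\gamma_1<\dots<\gamma_K$.

*The game.* There are $d$ coordinate columns, $K$ level columns, and one balancing column. We say that a row of $G^k$ has *type* $(i,u)$ if its coordinate part is

$$\gamma_k\mathbf 1+(\lambda_k/u)e_i$$

and its entry in each remaining level column $l$ is $\gamma_l$. The rows of $G=G^0$ are:

(a) one row of type $(i,1/2)$, for $i=1,\dots,d$;

(b) one row of each of the types $(i,\,1/2+2^{-i-1})$ and $(h+i,\,1/2+2^{-i-1})$, for $i=1,\dots,h$;

(c) in case (i) only, an auxiliary row for each $l=1,\dots,K$. It has zeros in the coordinate columns and in level column $l$, and the entry $\gamma_{l'}$ in every other level column $l'$.

The balancing entries are chosen so that all rows have the same sum. We take this sum to be the least integer that makes every balancing entry exceed $\gamma_K$.

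The denominator of $\omega_{k+1}$ is at most $a_k$ times that of $\omega_k$, so every $\omega_k$ has $N^{O(1)}$ bits. By (4), each $\delta_k$ is a product of $O(N)$ factors of the form $1/\omega_i$ or $1/(a_i+\omega_i)$. Hence all entries of $G$ have $N^{O(1)}$ bits. Multiplication by a common denominator makes them integers of polynomial length; we work with the unscaled matrix.

*The run.* We prove by induction that, for $0\le k\le K$, the matrix $G^k$ is defined and has lost exactly the level columns $1,\dots,k$. We also prove that, for $k\ge1$,

$$G^k\text{ has a row of type }(j,u)\text{ for all }j\le d\text{ and all }u\in U_k.\tag{5}$$

Assume these assertions for some $k<K$. Fix $j\le d$ and $\sigma\in\Sigma_k$. Then $G^k$ has rows of types $(1,u_1),\dots,(d,u_d)$ with

$$u_j=\omega_k,\qquad\sum_{i\ne j}u_i=\sigma.$$

For $k\ge1$, this follows from (5) and Lemma 4.1(i). For $k=0$, it follows from (a) and (b), because one of the blocks $\{1,\dots,h\}$ and $\{h+1,\dots,2h\}$ does not contain $j$.

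Let $\xi$ be the strategy that gives these $d$ rows the positive weights

$$\xi_i=\frac{u_i}{a_k+\omega_k}\quad(i\ne j),\qquad\xi_j=\frac{a_k+\omega_k-\sigma}{a_k+\omega_k}.$$

By (4), it earns $\gamma_{k+1}$ against each coordinate column $i\ne j$. Against coordinate column $j$, it earns

$$\gamma_k+\frac{\delta_k}{\omega_k}(a_k+\omega_k-\sigma)=\gamma_{k+1}+\lambda_{k+1}(a_k-\sigma)>\gamma_{k+1}.\tag{6}$$

It earns $\gamma_l$ against each level column $l>k$, and more than $\gamma_K$ against the balancing column.

No entry of level column $k+1$ exceeds $\gamma_{k+1}$. Hence $v_k=\gamma_{k+1}$, the strategy $\xi$ is optimal, and this column is deleted. Since $j$ is arbitrary, all the other columns survive.

Suppose that $\xi$ is the midpoint of two optimal strategies. Both are supported on the same $d$ rows, and both earn exactly $\gamma_{k+1}$ against every coordinate column $i\ne j$. These equations determine the weights, so $\xi$ is extreme. By (6), it gives $G^{k+1}$ a row of type $(j,1/(a_k-\sigma))$. This completes the induction.

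Let $Z$ be the number of different rows of $G^K$. By (5) and Lemma 4.1(ii),

$$\log Z\ge\log|U_K|=\log|\Sigma_{K-1}|\ge(d-1)^{K-1-\kappa}.\tag{7}$$

*Dominated rows.* The rows of $G$ have equal sums, and the payoffs against the deleted columns are constant on $Q_k$. Hence the rows of $G^k$ have equal sums, and none is dominated.

*Constant columns in case (i).* Fix $k\le K$. The rows of types $(i,\omega_k)$ show that no coordinate column of $G^k$ is constant. There are also rows of types $(1,u)$ and $(1,u')$ with $u\ne u'$. Since their sums are equal, their balancing entries differ.

Now consider a level column $l>k$, and take $x\in Q_K$. This strategy earns $\gamma_{l'}$ against each level column $l'$, and at least $\gamma_K>\gamma_k$ against the other columns. Let $x'$ give weight $1-\epsilon$ to $x$ and weight $\epsilon$ to auxiliary row $l$. The payoffs against the level columns $l'\ne l$ do not change. For small $\epsilon>0$, all the other payoffs remain above $\gamma_k$. So $x'\in Q_k$, by Lemma 2.1(i). Since $x$ and $x'$ earn different amounts against level column $l$, that column is not constant in $G^k$.

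*Choice of parameters.* In case (i), take

$$d=\lfloor N/\ln N\rfloor,\qquad K=N-d-2h.$$

The game has $d+2h+K=N$ rows and $d+K+1\le N$ columns. In case (ii), take

$$d=\lfloor N/(2\ln N)\rfloor,\qquad K=N-2d-2h-2,$$

and apply Lemma 2.2 to the integer multiple of $G$. The resulting pair has size $(d+2h)+(d+K+1)+1=N$.

With $\theta=1$ in case (i) and $\theta=2$ in case (ii), inequality (7) gives

$$\ln\ln Z\ge\big(N-N/\ln N-O(\sqrt N)\big)\ln(d-1)=N[\ln N-\ln\ln N-\ln\theta-1+o(1)].$$

This is the required bound. □

Theorem 4.1 shows that merging equal rows and deleting dominated rows leave both final formulas of Theorem 3.2 unchanged. For matrix games, deleting constant columns as well does not help. The numbers themselves also become very long: the first column of $G^K$ contains at least $|U_K|$ different rationals, so one of its entries needs at least $N^{(1-o(1))N}$ bits.

The growth does disappear if one keeps a single row for each vertex of $Q_k$. By Lemma 2.1, this polytope is cut out of a hyperplane by at most $p+q$ inequalities, so it has at most $2^{p+q}$ vertices. The algorithm of Ref. 5 avoids listing vertices altogether.

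## 5. Appendix A: Sums of Fractions

We count the representations of a rational number as a sum of fractions by means of divisibility relations among the denominators. This idea goes back to Karatsuba's treatment of sums of reciprocals; see Ref. 8. Here, a random shift makes the denominators nearly coprime and limits their number of prime factors.

In this appendix, $p$ denotes a prime, and $\Omega(D)$ is the number of prime factors of $D$, counted with multiplicity. We use the Mertens estimate $\sum_{p\le x}1/p=\ln\ln x+O(1)$ (Ref. 9, Theorem 427). All implied constants are absolute.

**Lemma 5.1.** There is an absolute constant $C$ with the following property. Let $r,s\ge2$ and $\beta,H\ge1$ be integers with $r\le2^\beta$ and $H\le2^{\beta/2}$. Let $\Sigma\subset(0,r)$ be a nonempty set of rationals with denominators at most $2^{H-\beta-1}$. Then there is an integer $a\in(2^\beta,2^{\beta+1}]$ such that the set

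$$U=\{1/(a-\sigma)\mid\sigma\in\Sigma\}$$

lies in $(0,1)$, has denominators at most $2^H$, and satisfies

$$\log|U^{(s)}|\ge s\big[\log|\Sigma|-Cs^2(\log^2H+H/\beta)\big].\tag{8}$$

**Proof.** Note that $H>\beta$. Write $\sigma=x_\sigma/y_\sigma$ in lowest terms. For every integer $a$ in the stated range,

$$1/(a-\sigma)=y_\sigma/D_\sigma,\qquad D_\sigma=ay_\sigma-x_\sigma.$$

This fraction is in lowest terms, and $0<y_\sigma<D_\sigma\le2^H$. It remains to obtain (8). We may assume that $|\Sigma|\ge2s$, since otherwise its right-hand side is negative for $C\ge1$.

Choose $a$ uniformly among the $2^\beta$ possibilities. If $p\mid y_\sigma$, then $p\nmid D_\sigma$. Otherwise, the condition $p^\nu\mid D_\sigma$ determines $a$ modulo $p^\nu$. In both cases,

$$\Pr(p^\nu\mid D_\sigma)\le p^{-\nu}+2^{-\beta},\qquad\nu\ge1.\tag{9}$$

At most $2H/\beta$ prime factors of $D_\sigma$ exceed $2^{\beta/2}$. There are at most $H2^{\beta/2}\le2^\beta$ pairs $(p,\nu)$ with $p\le2^{\beta/2}$ and $\nu\le H$. Therefore, by (9),

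$$\mathbb E\,\Omega(D_\sigma)\le\frac{2H}\beta+1+\sum_{p\le2^{\beta/2}}\frac1{p-1}=O(\log H+H/\beta).\tag{10}$$

For $\sigma\ne\sigma'$, the number $\gcd(D_\sigma,D_{\sigma'})$ divides

$$F=|x_\sigma y_{\sigma'}-x_{\sigma'}y_\sigma|.$$

This integer does not depend on $a$. It satisfies $1\le F\le2^{2H}$, so it has at most $2H$ prime factors. By (9), and because $(\log x)/(x-1)$ is decreasing,

$$\mathbb E\log\gcd(D_\sigma,D_{\sigma'})\le\sum_{p^\nu\mid F}(p^{-\nu}+2^{-\beta})\log p\le\sum_{i=2}^{2H+1}\frac{\log i}{i-1}+\frac{2H}{2^\beta}=O(\log^2H).\tag{11}$$

Consider an ordered tuple $(\sigma_1,\dots,\sigma_s)$ of distinct elements of $\Sigma$. Write $y_i/D_i$ for the corresponding fractions, and put

$$g=\prod_{i<j}\gcd(D_i,D_j).$$

Define the *cost* of the tuple as $\log g+\sum_i\Omega(D_i)$. By (10) and (11), its expected cost is at most

$$X=C_1s^2(\log^2H+H/\beta),$$

for an absolute constant $C_1\ge1$. Fix $a$ so that the average cost over all tuples is at most $X$. Call a tuple *good* if its cost is at most $2X$. At least half of the tuples are good, so there are at least $\frac12(|\Sigma|/2)^s$ good tuples.

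We now bound the number of good tuples with a given sum $\sum_iy_i/D_i$. Suppose that there is one, and let $V$ be the reduced denominator of the sum. Since $V$ divides $\prod_iD_i$, we have $\Omega(V)\le2X$. We use repeatedly the fact that $D\mid xy$ implies $D\mid x\gcd(D,y)$.

For every good tuple with this sum, $D_i$ divides $V\prod_{j\ne i}D_j$, and hence divides $Vg$. There are at most $2^{2X}$ choices of $g$. For each of them, $\Omega(Vg)\le4X$, so $Vg$ has at most $2^{4X}$ divisors. Thus there are at most $2^{2X+4sX}$ choices of $(D_1,\dots,D_s)$.

If two tuples have the same denominators and the same sum, then $\sum_i(y_i-y_i')/D_i=0$. As before, $D_i$ divides $(y_i-y_i')g$. Since $0<y_i<D_i$, this leaves at most $g\le2^{2X}$ choices for each $y_i$.

Each sum therefore arises from at most $2^{(6s+2)X}$ good tuples. Consequently,

$$\log|U^{(s)}|\ge s\log|\Sigma|-s-1-(6s+2)X,$$

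which implies (8). □

**Proof of Lemma 4.1.** Put $\beta_k=N8^{\min\{k,\kappa\}}$, so that $N^{13}\le\beta_\kappa\le8N^{13}$. Define

$$H_k=2\beta_k\quad(k\le\kappa),\qquad H_{k+1}=rH_k+\beta_\kappa+1\quad(k\ge\kappa).$$

Then $H_{\kappa+i}\le4\beta_\kappa r^i$. For large $N$, it follows that $r\le2^{\beta_k}$ and $H_k\le2^{\beta_k/2}$ for all $k\le N$. Let $s_k=2$ for $k<\kappa$, and let $s_k=r$ for $k\ge\kappa$.

We construct the sets so that $r\omega_k\in\Sigma_k\subset(0,r)$ and the denominators in $\Sigma_k$ are at most $2^{H_k-\beta_k-1}$. This holds for $k=0$. Given $\Sigma_k$, obtain $a_k$ from Lemma 5.1 with the parameters $r,s_k,\beta_k,H_k$. Then $a_k$ lies in the required range, and $\omega_{k+1}\in U_{k+1}\subset(0,1)$. Set

$$\Sigma_{k+1}=U_{k+1}^{(s_k)}+(r-s_k)\omega_{k+1}.$$

This set contains $r\omega_{k+1}$ and is contained in $U_{k+1}^{(r)}$. Its denominators are at most $2^{3H_k}$ if $k<\kappa$, and at most $2^{rH_k}$ otherwise. In both cases, they are at most $2^{H_{k+1}-\beta_{k+1}-1}$. Moreover, $|\Sigma_{k+1}|\ge|U_{k+1}|=|\Sigma_k|$. This completes the construction and proves (i).

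For (ii), put $m_k=\log|\Sigma_k|$, so that $m_0=h$. For $k<\kappa$, inequality (8) gives $m_{k+1}\ge2(m_k-\Lambda)$, with $\Lambda=O(\log^2N)$ independent of $k$. Hence, for large $N$,

$$m_\kappa\ge2^\kappa(h-2\Lambda)\ge N^4.$$

For $k=\kappa+i$, we have

$$\log^2H_k+H_k/\beta_k=O\big((i+1)^2\log^2N+r^i\big)=O(r^i\log^2N).$$

Dividing (8) by $r^{i+1}$, we obtain

$$m_{k+1}/r^{i+1}\ge m_k/r^i-O(N^2\log^2N).$$

There are at most $N$ such steps. Therefore,

$$m_k/r^{k-\kappa}\ge N^4-O(N^3\log^2N)\ge1,\qquad\kappa\le k\le N.\qquad\square$$

## 6. Appendix B: Example

Take $d=3$, $K=7$, and $\mu_1=\mu_2=\mu_3=2$ in Example 3.1. Lemma 2.2 gives the problem

$$\begin{aligned}
\max\quad&x_1+\dots+x_6,\\
\text{s.t.}\quad&x_1+\dots+x_6\le1,\\
&21(x_3+x_4+x_5+x_6)\le21,\\
&21(x_1+x_2+x_5+x_6)\le21,\\
&21(x_1+x_2+x_3+x_4)\le21,\\
&(21-l)(x_1+\dots+x_6)\le21,\qquad l=1,\dots,6,\\
&x\ge0.
\end{aligned}$$

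Its associated game has order 17. The procedure stops after eight rounds, having produced lists of the following lengths.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\lvert S^k\rvert$ | $6$ | $24$ | $1536$ | $3\cdot2^{27}$ | $3\cdot2^{81}$ | $3\cdot2^{243}$ | $3\cdot2^{729}$ | $2^{2187}$ |

The proper solutions are given by

$$X\ge0,\qquad X_1+X_2=X_3+X_4=X_5+X_6=1/3,\qquad Y=(1,0,\dots,0).$$

They form a cube with eight vertices.
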